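# Projected Randomized Newton-Kaczmarz Methods for Ultrasound Tomography: Convergence up to the Diffraction Limit under a Sharp Phase Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Kaczmarz methods for the nonlinear inverse medium problem at a large wave number $k$ in two and three dimensions. The medium is a bounded perturbation of size $O(1/k)$ of a smooth reference medium with refractive index $n$. The reference medium satisfies the Herglotz condition and forms no caustics near the object. For perturbations that are essentially band-limited to $\kappa k$, with any $\kappa<2\min n$, we prove the tangential cone condition on an $L^\infty$ ball of radius $\varepsilon/k$, with constants independent of $k$.

We then show that projected, randomized Levenberg-Marquardt-Kaczmarz and propagation-backpropagation iterations converge under the half-period rule, if this rule is imposed on a constraint set that is equicontinuous after scaling, up to a small bounded part. With encoded sources, $O(k)$ steps halve the error until the noise level is reached. The half period cannot be enlarged, and a phase condition on the initial guess alone is not sufficient.

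**Key words.** Newton-Kaczmarz methods, ultrasound tomography, tangential cone condition, cycle skipping.

**AMS subject classifications.** 65J20, 65N21, 35R30, 35J05.

## 1. Introduction

This paper determines conditions under which Kaczmarz methods reconstruct a medium from scattered waves, and the number of steps they need. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a ball centered at the origin, and let $\mathbb S$ be the unit sphere. For real $f\in L^\infty(\Omega)$, extended by zero, and $\theta\in\mathbb S$, let $u_f(\cdot,\theta)$ solve

$$\Delta u+k^2(1-f)u=0,\qquad u-e^{ikx\cdot\theta}\ \text{outgoing}.\tag{1.1}$$

We write $F_\theta(f)\in L^2(\mathbb S)$ for the far field pattern, normalized as in Section 3.1, and $F(f)\in L^2(\mathbb S\times\mathbb S)$ for the collection of all patterns. The task is to recover $f^\dagger$ from data $y^\delta$ with $\|y^\delta-F(f^\dagger)\|\le\delta$.

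We use one incident wave per step:

$$f^{j+1}=P_{\mathcal C}\Big[f^j-(\sigma A_j^*A_j+\alpha k^2I)^{-1}A_j^*r_j\Big].\tag{1.2}$$

Here $r_j$ and $A_j$ are the residual and the derivative at $f^j$ for that wave. Adjoints refer to real $L^2$ inner products, and $P_{\mathcal C}$ is the $L^2$ projection onto a closed convex set. The choice $\sigma=1$ is the Levenberg-Marquardt-Kaczmarz step of Burger and Kaltenbacher [4]. The choice $\sigma=0$ is the propagation-backpropagation step of Natterer and Wübbeling [17], which costs two Helmholtz solves. The waves are drawn independently, in one of two ways.

* **(P) Plane waves.** Draw $\theta$ uniformly and use $F_\theta$ and $y^\delta_\theta$.
* **(E) Encoded sources** (cf. [14]). Draw a complex Gaussian white noise $\beta$ on $\mathbb S$ and use $\int F_\theta\,\beta(d\theta)$ and $\int y^\delta_\theta\,\beta(d\theta)$. The former is the far field for a single incident wave, and the latter is computed from the data.

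Two questions about such iterations have remained open.

The first concerns the nonlinearity. Ultrasound tomography is Example 4 in [4], where each equation is shown to have a range invariant derivative if the field has no zeros. The convergence theorem of [4], however, needs initial errors orthogonal to the null spaces of the individual derivatives, and convergence of the Levenberg-Marquardt variant is left open. Later results [3, 11, 20] assume the tangential cone condition of [10] for every single equation. Range invariance can be obtained by enlarging the parameter space [12], which leads to different methods. On finite-dimensional spaces, local convergence and cone conditions follow from stability estimates [7, 8], with constants that depend on the discretization. In imaging, the number of unknowns grows like $k^d$.

The second concerns the domain of convergence. Natterer's heuristic rule [16] asks that

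$$\Big|\int_{\rm ray}(f-f^\dagger)\,\frac{ds}{n}\Big|\le\frac{2\pi}{k}\tag{1.3}$$

for the initial guess $f$, where $n$ is the refractive index. Thus travel times should be wrong by at most half a period. Seismic imaging uses the same rule against cycle skipping [25]; see [2] for computed estimates of attraction basins. We know of no convergence theorem under this rule.

Our results, for large $k$ and under the assumptions of Section 2, are as follows.

1. The full operator $F$ satisfies the tangential cone condition and a two-sided stability estimate on an $L^\infty$ ball of radius $\varepsilon/k$, uniformly on spaces of dimension of order $k^d$ (Theorem 3.5).
2. Iteration (1.2) converges if the constraint set satisfies (1.3), in the sense of Section 2.3. With encoded sources its contraction factor is $1-c/k$ (Theorem 4.1).
3. The constant $2\pi$ is optimal, the condition cannot be imposed on the initial guess alone, and of order $k$ incident waves are needed for linearized stability (Section 5).

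The contrast of the reference medium is independent of $k$, so the total phase shift may be of order $k$. This is outside the range of the Born approximation [15] and of the high-energy iteration in [18], where $k^2f$ stays bounded. The closest stability result we know is Palamodov's [19], on the stable recovery of Gabor means of the refractive index.

Our main observation is that, in mean square over the incident directions, the far fields control the interior fields. This rests on a Hilbert-Schmidt estimate proved by convolving surface measures, as for bilinear wave estimates [13]. The cone condition then follows as for interior measurements in [10]. Random sampling, used as in [23], makes a condition on the full operator sufficient.

Section 2 states the assumptions, and Section 3 verifies the nonlinearity conditions. Section 4 contains the convergence analysis, and Section 5 the counterexamples.

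## 2. Reference Media and Phase Conditions

Unmarked norms of functions are $L^2$ norms, and $\|\cdot\|_s$ is the norm of $H^s(\mathbb R^d)$. The constants $c,C>0$ never depend on $k$.

**2.1. Reference Media.** Fix a concentric ball $B\supset\overline\Omega$ and a function $f_0\in C^\infty(\mathbb R^d)$ supported in $\overline\Omega$, with $n^2:=1-f_0>0$. Rays solve $\ddot x=\frac12\nabla n^2$, $|\dot x|=n$, in a parameter $\tau$, so that $d\tau=ds/n$. For $b\in\theta^\perp$, let $x(\tau;b,\theta)$ be the ray that equals $b+\tau\theta$ for $\tau\ll0$. We assume throughout:

* **(H1)** $2n^2+x\cdot\nabla n^2>0$ (Herglotz condition).
* **(H2)** For every $\theta$, the map $(b,\tau)\mapsto x(\tau;b,\theta)$ takes the preimage of $\overline B$ diffeomorphically onto $\overline B$ (no caustics in $\overline B$).

Both hold, for instance, if $\|f_0\|_{C^2}$ is below a constant depending only on $B$.

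By (H1), $|x|^2$ is strictly convex along rays. Hence every ray comes from infinity and meets $\overline B$ in an interval. By (H2), every ray lies in a field of extremals, so there are no conjugate points in $\overline B$. Thus $n^2dx^2$ is a simple metric on $\overline B$. For such metrics the ray transform

$$\mathcal Xg(\theta,b)=\int g(x(\tau;b,\theta))\,d\tau$$

is injective on smooth functions (Mukhometov's theorem, see [21]). Moreover, $\mathcal N=\mathcal X^*\mathcal X$, formed with the measure $db\,d\theta$, is an elliptic pseudodifferential operator of order $-1$ in $B$ [22]. Consequently, for distributions $g$ supported in $\overline\Omega$,

$$\mathcal Ng=0\ \text{near }\overline\Omega\quad\Longrightarrow\quad g=0.\tag{2.1}$$

Condition (H2) also provides a smooth eikonal $\varphi(x,\theta)$ on $\overline B\times\mathbb S$. It satisfies $\nabla\varphi=\dot x$, and $\varphi=x\cdot\theta$ outside the shadow $\overline\Omega+[0,\infty)\theta$. The map $\theta\mapsto\nabla\varphi(x,\theta)$ is a diffeomorphism onto the sphere of radius $n(x)$, whose inverse traces rays backwards.

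**2.2. Examples.** The corrections lie in a space $X_k$ of real bounded functions on $\Omega$, of one of the following two kinds.

*Example 1 (Essentially band-limited functions).* Fix $0<\kappa<2\min n$, and let $\Pi$ be the Fourier projection onto $|\xi|\le\kappa k$. We admit every space $X_k$ with

$$\|(I-\Pi)h\|\le k^{-1}\|h\|\qquad\forall h\in X_k.\tag{2.2}$$

Any fixed finite-dimensional subspace of $C_c^\infty(\Omega)$ qualifies for large $k$. So does the span $X_k^{\rm pr}$ of the eigenfunctions of $1_\Omega\Pi1_\Omega$ with eigenvalue at least $1-k^{-2}$.

We have $\dim X^{\rm pr}_k\ge ck^d$. To see this, take a cube in $\Omega$ and a cutoff in $C_c^\infty(\Omega)$ equal to one on it. Multiply the cutoff by the trigonometric polynomials of that cube with frequencies below $\kappa k/2$, and apply the min-max principle. The bound $2kn$ is the classical diffraction limit.

*Example 2 (Voxels).* Let $d=3$ and $f_0=0$. Take a grid of cubes of side $\pi/k$, that is, half a wavelength. Let $X_k$ be spanned by the indicator functions of the cubes contained in $\Omega$.

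For $h\in X_k$, the transform $\hat h$ is a $2k$-periodic function times a product of sinc functions, each at least $2/\pi$ on $[-k,k]^3$. Hence

$$\int_{[-k,k]^3}|\hat h|^2\ge(2/\pi)^6\int|\hat h|^2 .\tag{2.3}$$

In both examples,

$$\|h\|^2\le Ck\|h\|_{-1/2}^2\qquad\forall h\in X_k.\tag{2.4}$$

**2.3. Phase Conditions.** A perturbation $V/k$ shifts the phase along a ray by

$$\Phi_V:=\tfrac12\mathcal XV .$$

For $V=k(f-f^\dagger)$, rule (1.3) reads $|\Phi_V|\le\pi$. We fix a set $\mathcal K\ni0$ of real continuous functions vanishing outside $\Omega$, compact in the supremum norm, such that

$$\sup|\Phi_V|\le\pi\qquad\forall V\in\mathcal K.\tag{2.5}$$

With a small $\varepsilon$ independent of $k$, we shall require

$$k\|f^\dagger-f_0\|_\infty\le\varepsilon,\qquad f-f^\dagger\in X_k,\qquad \operatorname{dist}_\infty\big(k(f-f^\dagger),\mathcal K\big)\le\varepsilon.\tag{2.6}$$

For $\mathcal K=\{0\}$ these are box constraints, and no smoothness of $f$ or $f^\dagger$ is assumed. Constants may depend on $f_0,\Omega,B,\kappa$ and $\mathcal K$.

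## 3. Nonlinearity Conditions

**3.1. Preliminaries.** Let $R_f$ be the outgoing inverse of $-\Delta-k^2(1-f)$. On $L^2(B)$ define

$$G_f=k\,1_BR_f1_B,\qquad M_fw(\omega)=\Big(\frac k{2\pi}\Big)^{\frac{d-1}2}\int u_f(x,-\omega)w(x)\,dx .$$

We use standard facts of scattering theory [6]. The kernel of $R_f$ is symmetric, and the far field pattern of $R_fw$ is $\gamma_dM_fw/(2k)$ with a constant $|\gamma_d|=1$. Green's formula gives

$$\|M_fw\|^2=4\operatorname{Im}\langle G_fw,w\rangle=\|M_f\bar w\|^2.\tag{3.1}$$

We normalize $F_\theta$ as $2/\gamma_d$ times the far field pattern. For $h=\tilde f-f$ and $V=kh$,

$$u_{\tilde f}-u_f=-G_fVu_{\tilde f},\quad F_\theta(\tilde f)-F_\theta(f)=-M_fVu_{\tilde f},\quad F_\theta'(f)h=-M_fVu_f.\tag{3.2}$$

Put $U_fg=(k/2\pi)^{(d-1)/2}\int u_f(\cdot,\theta)g(\theta)\,d\theta$. Up to the reflection $\omega\mapsto-\omega$, this is the transpose of $M_f$. We normalize the Hilbert-Schmidt norm by $[\![T]\!]=(2\pi/k)^{(d-1)/2}\|T\|_{HS}$, so that

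$$[\![TU_f]\!]^2=\int_{\mathbb S}\|Tu_f(\cdot,\theta)\|^2d\theta .$$

We also need the following Morawetz estimate [9]. Suppose $1-f$ is smooth, lies between two positive constants, and satisfies (H1) with a positive lower bound. Then $\|G_f\|\le C$ for $k\ge1$, where $C$ depends only on these three constants and on $B$.

For fixed smooth $V$ and large $k$, this applies to $f_0+V/k$ with $C$ independent of $V$. Cover $\mathcal K$ by finitely many small balls with smooth centers and use a Neumann series. We obtain $\varepsilon_0,k_0>0$ such that

$$\|G_f\|+\|M_f\|+\|U_f\|\le C\quad\text{if } k\ge k_0,\ \ \operatorname{dist}_\infty(k(f-f_0),\mathcal K)\le\varepsilon_0 .\tag{3.3}$$

We call such $f$ *tame*. A subscript $0$ on $u,R,G,M,U$ refers to $f_0$.

The operators of all tame media factor through one damped resolvent,

$$Z=k\big(-\Delta-(k+i)^2n^2\big)^{-1}\quad\text{on }L^2(\mathbb R^d).$$

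**LEMMA 3.1.** *Let $f,\tilde f$ be tame. Then $\|G_fw\|+\|M_fw\|\le C\|Zw\|$ for $w\in L^2(\Omega)$. For $V\in L^\infty(\Omega)$,*

$$[\![G_fVU_{\tilde f}]\!]+[\![M_fVG_{\tilde f}]\!]+[\![M_fVU_{\tilde f}]\!]\le C[\![ZVZ]\!].\tag{3.4}$$

*Proof.* Fix, here and below, a real $\chi\in C_c^\infty(B)$ with $\chi=1$ near $\overline\Omega$. Let $v=Zw$. Then

$$(-\Delta-k^2(1-f))(\chi v)=k(w+r),\qquad kr=\big((k+i)^2n^2-k^2(1-f)\big)\chi v-[\Delta,\chi]v .$$

The coefficient of $\chi v$ is $O(k)$. Near $\operatorname{supp}\nabla\chi$ the function $v$ solves a homogeneous equation, so Caccioppoli's inequality gives $\|[\Delta,\chi]v\|\le Ck\|v\|$. Thus $\|r\|\le C\|v\|$.

Since $\chi v$ has compact support, it is outgoing and has zero far field. Therefore $G_fw=\chi v-G_fr$ and $M_fw=-M_fr$, which proves the first claim.

Consequently $G_f1_\Omega$ and $M_f1_\Omega$ have the form $TZ1_\Omega$ with $\|T\|\le C$. By transposition, $1_\Omega G_{\tilde f}$ and $1_\Omega U_{\tilde f}$ have the form $1_\Omega ZT'$ with $\|T'\|\le C$. This gives (3.4). ∎

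**3.2. Geometrical Optics.** For fixed $\theta$, let $Jg(x)$ be the integral of $g\,d\tau$ along the ray through $x$, from $-\infty$ up to $x$. Part (a) of the next lemma is classical [24].

**LEMMA 3.2.** *(a) Locally uniformly in $B$ and uniformly in $\theta$, we have $u_0=e^{ik\varphi}a+O(k^{-\infty})$. Here $a=a_0+O(1/k)$ in $C^\infty(\overline B\times\mathbb S)$, $a_0>0$, and $a_0^2\,dx=db\,d\tau$.*

*(b) Let $k\to\infty$, and let $f=f_k$ be tame with $k(f-f_0)\to V$ uniformly. Fix $\theta$ and put $\psi=\frac12JV$. Then $u_f-e^{-i\psi}u_0\to0$ in $L^2(\Omega)$. For $g\in L^2$ with compact support in $B$,*

$$\|M_f(gu_0)\|^2\to\int_{\theta^\perp}|\mathcal X(e^{i\psi}g)|^2\,db.\tag{3.5}$$

*Proof.* Let $\chi_1\in C_c^\infty(B)$ equal one on a concentric ball $B_1\supset\overline\Omega$. Consider $v=e^{ik\tilde\varphi}A$, with $A$ bounded in $C^\infty$ and $y\cdot\nabla\tilde\varphi(y)\geq0$ on $\operatorname{supp}A\cap\operatorname{supp}\nabla\chi_1$. The free resolvent applied to $[\Delta,\chi_1]v$ is an oscillatory integral with phase $|x-y|+\tilde\varphi(y)$. For $x$ in a compact subset of $B_1$, the radial $y$-derivative of this phase is bounded below by a positive constant. So the integral is $O(k^{-\infty})$. The resolvent identity and (3.3) then give

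$$R_0[\Delta,\chi_1]v=O(k^{-\infty})\quad\text{locally in }B_1.\tag{3.6}$$

(a) Solve the usual transport equations to all orders, with $a=1$ outside the shadow. The first is $\operatorname{div}(a_0^2\nabla\varphi)=0$, which gives the formula for $a_0^2\,dx$. The function $v=e^{ik\varphi}a-e^{ikx\cdot\theta}$ solves the equation of the scattered field up to $O(k^{-\infty})$ and vanishes outside the shadow.

In the shadow and outside $\overline\Omega$, rays have already left $\overline\Omega$, so $x\cdot\nabla\varphi>0$ and $x\cdot\theta>0$. After a cutoff to a neighborhood of the shadow, (3.6) applies to both terms of $v$. Hence $\chi_1v$ equals the scattered field up to $O(k^{-\infty})$ locally in $B_1$. Elliptic regularity makes this estimate pointwise.

(b) For smooth $g$ and $z=\frac i2Jg$, we have $(-\Delta-k^2n^2)(zu_0)=kgu_0+O(1)$. Choose $B_1\supset\operatorname{supp}g$. Outside $B_1$ the function $z$ is supported on outgoing rays, so (3.6) gives

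$$G_0(gu_0)-\tfrac i2(Jg)u_0\to0\quad\text{in }L^2_{\rm loc}(B).$$

By (3.3) and density, this extends to $g\in L^2$ with compact support.

Now let $z=\frac i2e^{-i\psi}J(e^{i\psi}g)$, which solves $z=\frac i2J(g-Vz)$. Apply the identity $G_f(I+k(f-f_0)G_0)=G_0$ to $(g-Vz)u_0$. We obtain $G_f(gu_0)-zu_0\to0$. For $g=V$ we have $z=1-e^{-i\psi}$, and $u_f=u_0-G_fk(f-f_0)u_0$ gives the first claim. Finally, by (3.1),

$$\|M_f(gu_0)\|^2\to4\operatorname{Im}\iint z\bar g\,d\tau\,db=2\operatorname{Re}\iint J(e^{i\psi}g)\,\overline{e^{i\psi}g}\,d\tau\,db .$$

This equals the right-hand side of (3.5). ∎

**3.3. Hilbert-Schmidt Estimates.** Write $u_0(x,\theta,\lambda)$ for the reference field at wave number $\lambda$, and set

$$q(\lambda,\lambda';g)=\iint_{\mathbb S\times\mathbb S}\Big|\int g(x)\,u_0(x,\theta,\lambda)\overline{u_0(x,\theta',\lambda')}\,dx\Big|^2d\theta\,d\theta' .$$

By (3.1), the quadratic form $Q_k(g):=(k/2\pi)^{d-1}q(k,k;g)$ equals $[\![M_0gU_0]\!]^2$. In particular, $Q_k(g)\le C\|g\|^2$ for $g$ supported in $\operatorname{supp}\chi$.

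**LEMMA 3.3.** *Let $0<\kappa<2\min n$ and let $k$ be large.*

*(a) There is $C_0$ with the following property. If $\mu\ge1$, $|\lambda-k|\le\mu$, $|\lambda'-k|\le\mu$, and $\hat g$ is supported in $\{C_0\mu\le|\xi|\le\kappa k\}$, then*

$$q(\lambda,\lambda';\chi g)\le Ck^{1-d}\|g\|_{-1/2}^2 .$$

*(b) There is a bounded family $N_k$ of pseudodifferential operators of order $-1$ in $B$, with leading symbols at least $c/|\xi|$ over $\operatorname{supp}\chi$, such that*

$$Q_k(\chi g)=\langle N_k\chi g,\chi g\rangle+O(k^{-\infty})\|g\|^2\qquad\text{whenever } g=\Pi g .$$

*Proof.* In (a) we may assume $\mu\le\kappa k/C_0$. Then $\lambda/k$ and $\lambda'/k$ are close to one if $C_0$ is large. We replace $u_0$ by $e^{i\lambda\varphi}a$ at a negligible cost. The kernel of $q$ becomes

$$K(x,y)=\iint e^{i(\Psi(x)-\Psi(y))}A(x,y,\theta)A'(x,y,\theta')\,d\theta\,d\theta',\qquad\Psi=\lambda\varphi(\cdot,\theta)-\lambda'\varphi(\cdot,\theta').$$

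The amplitudes are bounded in $C^\infty$, and are positive and bounded below for $x=y$.

*Step 1: frequency cutoffs near the diagonal.* Let $|x-y|<\varrho$, with $\varrho$ small and independent of $k$. Put $\zeta(\theta)=\int_0^1\nabla\varphi(y+t(x-y),\theta)\,dt$. Then

$$\Psi(x)-\Psi(y)=(x-y)\cdot\xi,\qquad\xi=\lambda\zeta(\theta)-\lambda'\zeta(\theta').$$

Since $\nabla\varphi(x,\cdot)$ is a diffeomorphism onto a sphere, $|\nabla\Psi|$ is comparable to $|\lambda-\lambda'|+k|\theta-\theta'|$. Every derivative of $\Psi$ in $x$ is bounded by a multiple of this quantity. Hence $\nabla\Psi(x)$ and $\nabla\Psi(y)$ equal $\xi+O(\varrho|\xi|)$, and all $(x,y)$-derivatives of $\xi$ are $O(|\xi|)$.

Choose $\kappa<\kappa_1<\kappa_2<2\min n$. Insert a smooth cutoff in $|\xi|/k$, equal to one below $\kappa_1$ and to zero above $\kappa_2$. The discarded part contributes $O(k^{-\infty})\|g\|^2$, by nonstationary phase against the frequencies of $g$.

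In case (a) we also remove, by a smooth cutoff in $|\xi|/\mu$, a part supported in $|\xi|\le C_0\mu/2$, so that $|\xi|\ge C_0\mu/4$ remains. The removed part involves a set of $(\theta,\theta')$ of measure at most $C(\mu/k)^{d-1}$. For each such pair, nonstationary phase bounds its contribution by $C_N\mu^{-N}\|g\|_{-1/2}^2$, for every $N$. So this part obeys the bound in (a).

*Step 2: the symbol.* The image of $\zeta$ is a hypersurface $\{\rho=1\}$. Here $\rho$ is positively homogeneous of degree one, smooth in $(x,y)$ and $\zeta\neq0$, and equal to $|\zeta|/n(x)$ for $x=y$. Write the image measures of $A\,d\theta$ and $A'd\theta'$ as $D\,\delta_0(\rho-1)\,d\zeta$ and $D'\delta_0(\rho-1)\,d\zeta$, where $\delta_0$ is the Dirac distribution and $D,D'$ are homogeneous of degree zero. The image of their product under the map to $\xi$ has density

$$\lambda'^{\,1-d}\int\delta_0(\rho(\zeta)-1)\,\delta_0\big(\rho(\lambda\zeta-\xi)-\lambda'\big)D(\zeta)D'(\lambda\zeta-\xi)\,d\zeta .$$

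Put $\xi=r\omega$ with $|\omega|=1$, $s=r/\lambda$ and $\nu=(\lambda-\lambda')/r$. On $\{\rho=1\}$,

$$\rho(\lambda\zeta-\xi)-\lambda'=r(\gamma+\nu),\qquad\gamma=\frac{\rho(\zeta-s\omega)-1}{s}.$$

The function $\gamma$ is smooth near its zero set, including at $s=0$. For $x=y$ that set is $\{|\zeta|=n(x),\ \zeta\cdot\omega=s/2\}$, which is nonempty and regular for $0\le s<2n(x)$. Regularity persists for small $\varrho$ and small $|\nu|$. In our region $|\nu|\le8/C_0$, and $s$ stays in a compact subset of $[0,2\min n)$. The density is therefore

$$\lambda'^{\,1-d}\,|\xi|^{-1}H\Big(x,y,\frac\xi{|\xi|},\frac{|\xi|}\lambda,\frac{\lambda-\lambda'}{|\xi|}\Big),\tag{3.7}$$

with $H$ bounded in $C^\infty$, and $H\ge c$ when $x=y$ and $\lambda=\lambda'$.

Together with the cutoffs, (3.7) is $k^{1-d}$ times an amplitude of order $-1$ with uniform symbol estimates. The region $|\xi|\le1$ contributes a uniformly smooth kernel. Splitting $\chi$ into finitely many pieces with supports of diameter less than $\varrho$ now proves (a).

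*Step 3: away from the diagonal.* Let $\lambda=\lambda'=k$ and $|x-y|\ge\varrho/2$. Then $K=|K_1|^2$, where

$$K_1=\int e^{ik(\varphi(x,\theta)-\varphi(y,\theta))}A\,d\theta .$$

Differentiating the eikonal equation shows that $\nabla_\theta\varphi$ is constant along rays, so it equals $b$. The critical directions are thus those for which $x$ and $y$ lie on one ray. There are exactly two, and the critical values are $\pm\ell(x,y)$, where $\ell$ is the distance in the metric $n^2dx^2$.

Both critical points are nondegenerate. Indeed, along a null vector of the Hessian, the rays through $x$ and the rays through $y$ would have the same first variation of $(\theta,b)$. Then $x$ and $y$ would be conjugate.

By stationary phase, $k^{d-1}K$ is the sum of a uniformly smooth kernel and of $e^{\pm2ik\ell}$ times uniformly smooth kernels. The latter terms are negligible on $\chi\Pi g$, since $|\nabla_x2\ell|=2n>\kappa$.

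Finally, extend the amplitude (3.7) beyond the upper cutoff by a positive multiple of $k^{1-d}|\xi|^{-1}$. This changes the form negligibly on $\chi\Pi g$ and gives the operators $N_k$. ∎

**PROPOSITION 3.4.** *For large $k$ and all $V\in X_k$,*

$$[\![ZVZ]\!]\le C\|V\|_{-1/2},\qquad[\![M_0VU_0]\!]\ge c\|V\|_{-1/2}.\tag{3.8}$$

*If $d=3$ and $f_0=0$, the first estimate holds for all $V\in L^\infty(\Omega)$. Moreover, for tame $f$ and $x\in\Omega$,*

$$\int_{\mathbb S}|u_f(x,\theta)|^2d\theta\le C,\qquad|u_f(x,\theta)|\le Ck^{(d-1)/2}.\tag{3.9}$$

*Proof.* The fields $u_0(\cdot,\theta,\lambda)$ give the generalized Fourier transform of $-n^{-2}\Delta$ on $L^2(n^2dx)$, with Plancherel measure $(2\pi)^{-d}\lambda^{d-1}d\lambda\,d\theta$. They are bounded on $\operatorname{supp}\chi$ uniformly in $\lambda>0$. This follows from Lemma 3.2 for large $\lambda$, from the Born series for small $\lambda$, and from continuity in between. Put $m(\lambda)=k/(\lambda^2-(k+i)^2)$. Since $d\le3$,

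$$|m(\lambda)|\le\frac C{1+|\lambda-k|},\qquad\int_0^\infty|m|^2\lambda^{d-1}d\lambda\le Ck^{d-1}.\tag{3.10}$$

In this representation,

$$[\![ZVZ]\!]^2\le Ck^{1-d}\iint|m(\lambda)m(\lambda')|^2(\lambda\lambda')^{d-1}q(\lambda,\lambda';V)\,d\lambda\,d\lambda'.\tag{3.11}$$

*Upper bound in Example 1.* For $j\geq 0$, let $E_j$ be the region

$$2^j\le1+\max(|\lambda-k|,|\lambda'-k|)<2^{j+1}.$$

On $E_j$ one factor $m$ is $O(2^{-j})$. Use Plancherel's theorem in that variable and (3.10) in the other. For any $g$ in place of $V$, supported in $\operatorname{supp}\chi$, the contribution of $E_j$ to (3.11) is then at most $C4^{-j}\|g\|^2$.

On $E_j$ write $V=\chi(V_j^{\rm lo}+V_j^{\rm mid}+V^{\rm hi})$. Here $V^{\rm hi}=(I-\Pi)V$, and $V_j^{\rm lo}$ is the part of $\Pi V$ with $|\xi|\le C_02^{j+1}$. By (2.2) and (2.4), the low and high parts contribute at most

$$C\sum_j4^{-j}\big(\|V_j^{\rm lo}\|^2+\|V^{\rm hi}\|^2\big)\le C\|V\|_{-1}^2+Ck^{-2}\|V\|^2\le C\|V\|_{-1/2}^2 .$$

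For the middle parts, Lemma 3.3(a) gives $q\le Ck^{1-d}\|V\|^2_{-1/2}$, uniformly in $j$. Integration using (3.10) completes the estimate.

*Lower bound in Example 1.* Suppose that $k\to\infty$, $V_k\in X_k$, $\|V_k\|_{-1/2}=1$ and $Q_k(V_k)\to0$. Since $\|V_k-\chi\Pi V_k\|\le Ck^{-1/2}$, also $Q_k(\chi\Pi V_k)\to0$. Lemma 3.3(b) and Gårding's inequality give $\|V_k\|_{-1}\ge c$. A subsequence therefore converges weakly in $H^{-1/2}$ to some $V\ne0$ supported in $\overline\Omega$.

Let $g$ be smooth and supported in the interior of $\{\chi=1\}$. The functions $N_k^*g$ are bounded in $C^\infty$. By Lemma 3.3(b) and (3.5) for $f=f_0$, they converge to $\mathcal Ng$ near $\overline\Omega$. Hence

$$|\langle V,\mathcal Ng\rangle|=\lim|Q_k(\chi\Pi V_k,g)|\le\lim Q_k(\chi\Pi V_k)^{1/2}Q_k(g)^{1/2}=0 .$$

This contradicts (2.1).

*Example 2.* The convolution of two spherical measures in $\mathbb R^3$ is explicit and gives

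$$q(\lambda,\lambda';V)=\frac{2\pi}{\lambda\lambda'}\int_{|\lambda-\lambda'|<|\xi|<\lambda+\lambda'}\frac{|\hat V(\xi)|^2}{|\xi|}\,d\xi .$$

For $V$ supported in $\overline\Omega$, the integral is at most $C\|V\|_{-1/2}^2$. As $\int|m|^2\lambda\,d\lambda\le Ck$, (3.11) gives the upper bound. For $\lambda=\lambda'=k$ the domain is $|\xi|<2k$, which contains $[-k,k]^3$. So (2.3) gives the lower bound.

*Pointwise bounds.* By Plancherel's theorem and (3.10), $\|Zw\|\le Ck^{(d-1)/2}\|w\|_{L^1}$ for $w$ supported in $\Omega$. By Lemma 3.1, $M_f$ and $G_0$ obey the same bound. Letting $w$ tend to a point mass in $M_fw$ gives the first part of (3.9). The second follows by duality from $u_f=u_0-G_0k(f-f_0)u_f$, because $\|u_f\|_{L^2(\Omega)}\le C$ by (3.2) and (3.3). ∎

**3.4. Cone Conditions.** We now turn to the nonlinear operator.

**THEOREM 3.5.** *Assume (H1), (H2), and let $X_k$ be as in Example 1 or 2. There are $\varepsilon,k_0,c,C>0$ with the following property. If $k\ge k_0$, $k\|f-f_0\|_\infty\le\varepsilon$, $k\|\tilde f-f_0\|_\infty\le\varepsilon$ and $h=\tilde f-f\in X_k$, then*

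$$ck\|h\|_{-1/2}\le\|F(\tilde f)-F(f)\|\le Ck\|h\|_{-1/2},\tag{3.12}$$

$$\|F(\tilde f)-F(f)-F'(f)h\|\le Ck\|h\|_\infty\,\|F(\tilde f)-F(f)\| .\tag{3.13}$$

*Proof.* Put $V=kh$, $W=k(f-f_0)$ and $\tilde W=k(\tilde f-f_0)$. By (3.2), $\|F(\tilde f)-F(f)\|=[\![M_fVU_{\tilde f}]\!]$. The upper bound follows from (3.4) and (3.8).

From $U_{\tilde f}=U_0-G_0\tilde WU_{\tilde f}$ and $M_f=M_0-M_fWG_0$ we get

$$M_fVU_{\tilde f}-M_0VU_0=-M_fW\,(G_0VU_{\tilde f})-(M_0VG_0)\,\tilde WU_{\tilde f}.$$

Estimate the factors in parentheses in the Hilbert-Schmidt norm and the others in the operator norm. This yields

$$\|F(\tilde f)-F(f)-F'(f_0)h\|\le C\varepsilon\|V\|_{-1/2}.\tag{3.14}$$

For small $\varepsilon$, the lower bound in (3.8) now gives (3.12). Finally, by (3.2), the left-hand side of (3.13) equals

$$[\![M_fV\,(G_fVU_{\tilde f})]\!]\le C\|V\|_\infty\|V\|_{-1/2},$$

and (3.12) completes the proof. ∎

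A one-sided version of the cone condition holds all the way to the half period.

**THEOREM 3.6.** *Assume in addition (2.5). There are $\varepsilon,k_0,c,C>0$ such that, for $k\ge k_0$ and all $f,f^\dagger$ satisfying (2.6), the difference $h=f-f^\dagger$ obeys*

$$\operatorname{Re}\langle F'(f)h,F(f)-F(f^\dagger)\rangle\ge ck^2\|h\|_{-1/2}^2,\tag{3.15}$$

$$\|F'(f)h\|+\|F(f)-F(f^\dagger)\|\le Ck\|h\|_{-1/2}.\tag{3.16}$$

*Proof.* For $2\varepsilon\le\varepsilon_0$ both media are tame, so (3.16) follows from (3.2), (3.4) and (3.8).

Next, let $k\to\infty$ along tame media with $k(f^\dagger-f_0)\to0$ and $k(f-f_0)\to V$ uniformly. Let $V'$ be real and bounded. By (3.2) and Lemma 3.2(b),

$$F'_\theta(f)\frac{V'}k=-M_f(V'e^{-i\psi}u_0)+o(1),\qquad F_\theta(f)-F_\theta(f^\dagger)=-M_f(Vu_0)+o(1).$$

We have $\mathcal XV'=2\Phi_{V'}$ and $\mathcal X(e^{i\psi}V)=-2i(e^{i\Phi_V}-1)$. Polarization of (3.5) and dominated convergence in $\theta$ give

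$$\operatorname{Re}\Big\langle F'(f)\frac{V'}k,F(f)-F(f^\dagger)\Big\rangle\to4\iint\Phi_{V'}\sin\Phi_V\,db\,d\theta .\tag{3.17}$$

The same limit holds if $V'$ is replaced by a sequence converging uniformly to it.

Suppose (3.15) fails along a sequence with $k\to\infty$, $\varepsilon\to0$ and $c\to0$. By compactness we may assume $kh\to V\in\mathcal K$ uniformly. If $V=0$, then (3.12) and (3.13) give a contradiction.

If $V\ne0$, then $\Phi_V\not\equiv0$ by (2.1). This function is continuous, vanishes for large $b$, and has modulus at most $\pi$. Hence $\iint\Phi_V\sin\Phi_V>0$. Since $k\|h\|_{-1/2}$ is bounded, (3.17) gives a contradiction. ∎

## 4. Convergence Analysis

**4.1. Main Result.** The admissible step size depends on the sampling through a number $\Lambda$. We distinguish three variants of (1.2).

* **(E)** Encoded sources: $\Lambda=1$.
* **(P)** Plane waves: $\Lambda=\max\{1,\ \sup_{f\in\mathcal C}\|u_f\|_{L^\infty(\Omega\times\mathbb S)}\}$. By (3.9), $\Lambda\le Ck^{(d-1)/2}$.
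* **(P0)** Plane waves with the frozen derivative $A_j=F'_\theta(f_0)$, for $\mathcal K=\{0\}$ only: $\Lambda=1$.

**THEOREM 4.1.** *Assume (H1), (H2) and (2.5), and let $X_k$ be as in Example 1 or 2. There are $\varepsilon,k_0,\alpha_0,c,C>0$, independent of $k$, with the following property. Let $k\ge k_0$ and $\alpha\ge\alpha_0\Lambda^2$. Let $\mathcal C\ni f^\dagger$ be closed and convex, and let every $f\in\mathcal C$ satisfy (2.6). Then, for $\sigma\in\{0,1\}$ and every $f^0\in\mathcal C$, the iterates (1.2) satisfy*

$$\mathbb E\|f^j-f^\dagger\|^2\le\Big(1-\frac c{\alpha k}\Big)^j\|f^0-f^\dagger\|^2+C\,\frac{\delta^2}k\qquad\forall j\ge0.\tag{4.1}$$

*Proof.* Condition on $f=f^j$. Write $V=k(f-f^\dagger)$, $A=A_j/k$, $r=r_j$, and $z=(\sigma A^*A+\alpha I)^{-1}A^*r$. Then $\|z\|\le\|A^*r\|/\alpha$ and $\alpha z=A^*r-\sigma A^*Az$. Since $P_{\mathcal C}$ is nonexpansive and fixes $f^\dagger$, the next scaled error $V_+$ satisfies

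$$\|V_+\|^2\le\|V-z\|^2\le\|V\|^2-\frac2\alpha\operatorname{Re}\langle AV,r\rangle+\frac1{\alpha^2}\big(\|A^*AV\|^2+2\|A^*r\|^2\big).\tag{4.2}$$

Expectations of inner products of sampled data equal the inner products in $L^2(\mathbb S\times\mathbb S)$, up to the factor $1/|\mathbb S|$ for plane waves. Theorem 3.6 therefore gives

$$\mathbb E\operatorname{Re}\langle AV,r\rangle\ge c\|V\|_{-1/2}^2-C\delta^2,\qquad\mathbb E\|AV\|^2+\mathbb E\|r\|^2\le C\big(\|V\|_{-1/2}^2+\delta^2\big).$$

In variant (P0) the same bounds follow from (3.8) and (3.14).

We claim that

$$\mathbb E\|A^*v\|^2\le C\Lambda^2\,\mathbb E\|v\|^2\qquad\text{for }v=AV\text{ and }v=r.\tag{4.3}$$

If $u$ is the total field of the sampled wave, then $|A^*v|\le|u|\,|M_f^*v|$ pointwise in $\Omega$, with $f_0$ in place of $f$ in variant (P0). This proves (4.3) for plane waves.

In variant (E), both $u(x)$ and $M_f^*v(x)$ are linear in the white noise, so they are centered complex Gaussian variables. By the Cauchy-Schwarz inequality and the formula for fourth moments,

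$$\mathbb E\big(|u(x)|^2|M_f^*v(x)|^2\big)\le2\,\mathbb E|u(x)|^2\;\mathbb E|M_f^*v(x)|^2 .$$

By (3.9), $\mathbb E|u(x)|^2\le C$. Integration over $\Omega$ and (3.3) give (4.3).

For $\alpha_0$ large, (4.2) and (2.4) now yield

$$\mathbb E\|V_+\|^2\le\|V\|^2-\frac c\alpha\|V\|_{-1/2}^2+\frac C\alpha\delta^2\le\Big(1-\frac{c'}{\alpha k}\Big)\|V\|^2+\frac C\alpha\delta^2 .$$

Iterating and dividing by $k^2$ proves (4.1). ∎

Estimate (4.1) holds for all $j$, so no stopping rule is needed. In variants (E) and (P0) with $\sigma=0$ and $\alpha=\alpha_0$, a reduction of the error by a fixed factor costs $O(k)$ Helmholtz solves. By comparison, the full data set has of order $k^{d-1}$ independent incident waves. The projection involves no differential equation, although in Example 1 it is a convex program.

**4.2. Rough Media.** For voxels with box constraints, $P_{\mathcal C}$ is averaging followed by clipping. The error is then comparable to that of the best voxel approximation.

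**COROLLARY 4.2.** *In Example 2, take $\mathcal K=\{0\}$, the constants of Theorem 4.1, $k\ge k_0$, and $\mathcal C=\{f\in X_k:k\|f\|_\infty\le\varepsilon/2\}$. Let $f^*$ be any real measurable function supported in the union of the voxels, with $k\|f^*\|_\infty\le\varepsilon/2$. Let $\|y^\delta-F(f^*)\|\le\delta$. Then variants (E) and (P0), with $\alpha=\alpha_0$ and $f^0=0$, satisfy*

$$\mathbb E\|f^j-f^*\|^2\le e^{-cj/k}\|f^*\|^2+C\operatorname{dist}(f^*,X_k)^2+C\delta^2/k .$$

*Proof.* Let $f^\dagger\in\mathcal C$ be the voxel average of $f^*$, and put $e=f^*-f^\dagger$. Poincaré's inequality gives $\|e\|_{-1}\le C\|e\|/k$, hence $\|e\|_{-1/2}\le Ck^{-1/2}\|e\|$. The upper bound in (3.8) holds for all bounded functions here, so $\|F(f^*)-F(f^\dagger)\|\le Ck^{1/2}\|e\|$. Add this to $\delta$ in (4.1), and use $e\perp X_k$. ∎

**4.3. Frequency Continuation.** Increasing the frequency step by step is a standard way to meet (1.3); see [5] and the error analysis in [1]. Theorem 4.1 shows that for smooth media the frequency may be doubled at each stage.

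Let $k_l=2^{l-1}k_1$. Given $f^{(l-1)}$, run variant (E) with $\alpha=\alpha_0$ at wave number $k_l$, from any point of

$$\mathcal C_l=\{f\in X^{\rm pr}_{k_l}:k_l\|f-f^{(l-1)}\|_\infty\le\varepsilon/2\}.$$

Stop after $\lceil C_Nk_l\log k_l\rceil$ steps, and call the result $f^{(l)}$.

**COROLLARY 4.3.** *Let the true medium $f^*$ be smooth, supported in $\overline\Omega$, and satisfy (H1), (H2). Let the data be exact at every $k_l$, and let $N\ge2$. There are $\varepsilon,C_N>0$ such that the following holds for all sufficiently large $k_1$. If $\|f^{(0)}-f^*\|_\infty\le\varepsilon/(4k_1)$, then with probability at least $1-2k_1^{-2N}$,*

$$\|f^{(l)}-f^*\|_\infty\le k_l^{-N}\qquad\forall l\ge1 .$$

*Reaching wave number $k$ takes $O(k\log k)$ steps in total.*

*Proof.* Take $f_0=f^*$ and $\mathcal K=\{0\}$ in the analysis; the iteration does not use $f_0$. Write $k=k_l$ and $T=1_\Omega\Pi1_\Omega$. Every $h\in X_k^{\rm pr}$ equals $Th'$ with $h'\in X_k^{\rm pr}$ and $\|h'\|\le2\|h\|$. Hence $\|h\|_\infty\le Ck^{d/2}\|h\|$.

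Let $f^\dagger=Th'$ be the orthogonal projection of $f^*$ onto $X_k^{\rm pr}$. Since $(I-T)f^*=O(k^{-\infty})$, both $f^*-f^\dagger$ and $f^*-h'$ are $O(k^{-\infty})$ in $L^2$. The identity $f^*-f^\dagger=(I-T)f^*+T(f^*-h')$ gives the same bound in $L^\infty$. By (3.2), the data are those of $f^\dagger$ up to $\delta=O(k^{-\infty})$.

Suppose $k\|f^{(l-1)}-f^*\|_\infty\le\varepsilon/4$. Then $f^\dagger\in\mathcal C_l$ and (2.6) holds. For $C_N$ large, (4.1) gives $\mathbb E\|f^{(l)}-f^*\|_\infty^2\le k^{-4N}$, conditionally on the earlier stages. So the assertion fails at this stage with probability at most $k^{-2N}$. If it holds and $k_1$ is large, the supposition holds at the next stage. Summing the probabilities completes the proof. ∎

## 5. Counterexamples

We first show that the phase condition in Theorem 4.1 cannot be relaxed in either of two natural ways.

**PROPOSITION 5.1.** *Let $f_0=f^\dagger=0$ and $\delta=0$, and consider variant (P) with $\sigma=0$.*

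*(a) For every $\Phi^*>\pi$ there is $V\in C_c^\infty(\Omega)$, $V\neq0$, with $\sup|\Phi_V|<\Phi^*$ and the following property. For $\mathcal C=\{tV/k:0\le t\le1\}$, all large $k$ and all $\alpha>0$, the iteration started at $V/k$ never moves.*

*(b) For every $\eta\in(0,1)$ there are linearly independent $V_1,V_2\in C_c^\infty(\Omega)$ with $\sup|\Phi_{V_2}|\le2\eta$ and the following property. Let $\mathcal C=\{(t_1V_1+t_2V_2)/k:|t_1|,|t_2|\le2\}$ and $f^0=V_2/k$. For all large $k$ and $\alpha$, the iterates eventually satisfy $\|f^j\|\ge c/k$.*

*Proof.* We use radial functions only. By Abel inversion, every smooth even profile of $|b|$, compactly supported below the radius of $\Omega$, is $\Phi_V$ for a radial $V\in C_c^\infty(\Omega)$. By rotation invariance, the projected step does not depend on $\theta$, so (3.17) describes it for large $k$. Note that (3.3) and (3.17) did not use (2.5).

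(a) Choose $\pi<\Phi_1<\min(\Phi^*,2\pi)$, and let $\Phi_V$ be a slightly smoothed version of $\Phi_1$ times the indicator function of a centered ball. Then $\int\Phi_V\sin\Phi_V\,db<0$. For large $k$ the step at $t=1$ points towards $t>1$, and the projection returns it to $t=1$.

(b) Take disjoint centered annuli $D_1,D_2$ in the variable $b$, with measures $w_1,w_2$ satisfying $2\pi w_2<w_1\eta\sin(\eta/2)$. Consider first the profiles

$$\Phi_{V_1}=-\eta1_{D_1}+2\pi1_{D_2},\qquad\Phi_{V_2}=\eta1_{D_1}.$$

The function $E(t)=\int(1-\cos\Phi_{t_1V_1+t_2V_2})\,db$ is then

$$E(t)=w_1\big(1-\cos(\eta(t_2-t_1))\big)+w_2\big(1-\cos(2\pi t_1)\big).$$

It has a nondegenerate minimum at $(1,1)$, and $\partial_1E(t_1,1)<0$ for $0\le t_1<1$. Let $\mathcal U$ be a small component of a sublevel set around this minimum. Descent in $t_1$ from $(0,1)$ reaches the interior of $\mathcal U$ in finite time. This remains true, for the corresponding sublevel component, after slightly smoothing the profiles.

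Now add to $V_2$ a rapidly oscillating radial function with very large $L^2$ norm, whose phase and whose inner product with $V_1$ are negligible. The inverse of the Gram matrix $\Gamma$ of $V_1,V_2$ is then as close as we wish to $\operatorname{diag}(\|V_1\|^{-2},0)$. Hence the solution of $\dot t=-\Gamma^{-1}\nabla E(t)$, $t(0)=(0,1)$, reaches the interior of $\mathcal U$ in finite time. This vector field points strictly inwards on $\partial\mathcal U$.

By (3.17), the iteration is Euler's method with step $4/\alpha$ for a field that converges uniformly to $-\Gamma^{-1}\nabla E$ as $k\to\infty$. For large $k$ and $\alpha$ it therefore enters $\mathcal U$ and stays there. ∎

The next statement shows that of order $k$ incident waves are needed even for the linearized problem.

**PROPOSITION 5.2.** *There is $c>0$ such that the following holds for large $k$. Given any $p\le ck$ incident waves, with total fields $u^1,\dots,u^p$ in the reference medium, there is $V\in X_k^{\rm pr}\setminus\{0\}$ with $\|M_0(Vu^i)\|\le e^{-k}\|Vu^i\|$ for all $i$.*

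*Proof.* For $w\in L^2(\Omega)$ we have $M_0w=M_{\rm free}(w-kf_0G_0w)$, where $M_{\rm free}$ belongs to the homogeneous medium. Expand its kernel $e^{-ikx\cdot\omega}$ in a Taylor series to order $Ck$. This shows that $M_01_\Omega$ is within $e^{-k}$ of an operator of rank $O(k^{d-1})$. Requiring this operator to annihilate all $Vu^i$ imposes $O(pk^{d-1})$ real linear conditions. For small $c$ this is less than $\dim X_k^{\rm pr}$. ∎

## 6. Conclusions and Open Problems

Near reference media satisfying (H1) and (H2), the forward operator of ultrasound tomography satisfies the tangential cone condition at every resolution below the diffraction limit, uniformly for large wave numbers. Projected randomized Kaczmarz iterations converge there without a source condition or a null space condition on the initial error. The half-period rule is sufficient, with the optimal constant, when imposed on the constraint set in the sense of (2.5) and (2.6).

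Several questions remain. We have not treated the cyclic order of [4] or the iteration without projection. Proposition 5.1(b) uses a specially constructed trial space, so it does not decide whether a phase condition on the initial guess suffices for a particular space such as $X_k^{\rm pr}$. For plane waves with the updated derivative, we obtain $O(k)$ steps only if the fields stay uniformly bounded, since a rough iterate may focus a plane wave. The constants $\varepsilon$ and $k_0$ are not explicit. Finally, (H2) excludes caustics inside the object, and Lemma 3.3 would need a new proof in their presence.
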